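# Two-Layer ReLU Networks on Quantized Data: A Sharp Gated ReLU Equivalence and Convex Programs of Quadratic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely the gated ReLU relaxation tracks weight-decay training of two-layer ReLU networks on quantized features, and how many activation patterns a near-optimal convex program needs. Suppose each of $d$ features takes one of $2B+1$ equally spaced values, giving $N=(2B+1)^d$ possible inputs. We prove that the ReLU and gated ReLU optimal values differ by a factor $O(B^2d^{5/2}\log(2Bd))$ for every sample size, non-negative convex loss, and regularization strength. This is tight up to the logarithm when $d\ge\log B$. A polynomial-time conversion attains the bound, whereas cone decompositions can lose a factor exponential in $d$.

We also show that every two-layer ReLU network is *exactly* equal, on all $N$ inputs, to a network of at most $1+\epsilon$ times its norm whose neurons come from one fixed set of size $(CB^2d/\epsilon)^d$. For fixed $d$ and $\epsilon$, a Lasso with $O(N^2)$ variables therefore trains to within a factor $1+\epsilon$ of the global optimum, although the exact reformulation can have $N^{\Theta(d)}$ variables. Once $B$ exceeds an absolute constant, any label-independent choice needs $(cB^2d)^{d-2}$ patterns.

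## 1 Introduction

Training a wide two-layer ReLU network with weight decay is equivalent to a convex program (Pilanci & Ergen, 2020). Two obstacles separate this fact from an efficient algorithm. The program has variables for every activation pattern, of which there can be about $(n/d)^d$ for $n$ examples in $d$ dimensions. Each block of variables is also confined to a polyhedral cone.

Mishkin, Sahiner & Pilanci (2022) address both obstacles. They sample patterns using Gaussian gate vectors and drop the constraints, which leaves a *gated ReLU* model. A ReLU network is then recovered by writing each gated neuron as a difference of two points in its cone. The recovery is lossless without regularization. With regularization, the guarantee depends on the condition number of a sub-matrix of the data, and the number of gates required is left unquantified. How far apart are the two regularized problems, and how many patterns are enough?

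This paper answers both questions for quantized data, such as pixels, bounded counts, and binary or one-hot features. We make no assumption on the distribution of the examples, their number, or their labels.

Quantization does not make the cones wide, since a hyperplane can pass exponentially close to a grid point. What helps is *aliasing*. A gate is a superposition of waves with very high frequencies, and on a grid each such wave coincides with a low-frequency wave in another direction. Low-frequency waves are cheap for ReLU networks. We can therefore replace a neuron in a narrow cone by many neurons far from that cone.

Our contributions are as follows, where $2B+1$ is the number of levels per feature.

- An upper bound of $O(B^2d^{5/2}\log(2Bd))$ on the ratio between the regularized ReLU and gated ReLU optima, and a lower bound of $\Omega(B^{2d/(d+1)}d^{5/2})$ on its worst case.
- A randomized polynomial-time replacement for cone decomposition that attains the upper bound.
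- An exact rounding theorem: first-layer weights with $O(\log(2Bd/\epsilon))$ bits represent every two-layer network without error, at $1+\epsilon$ times the norm. This gives an approximation scheme for global training and an explicit number of Gaussian gates that suffices.
- A nearly matching lower bound on the number of patterns.

### 1.1 Related Work

**Convex Neural Networks**: Bach (2017) studies the infinite-width convex problem, and gated ReLU networks are due to Fiat et al. (2019). The closest guarantee to ours is by Kim & Pilanci (2024), who prove that the sub-sampled program is an $O(\sqrt{\log n})$-approximation for Gaussian data with $n$ proportional to $d$. Bai et al. (2022) bound the gain from sampling further patterns. Wang & Pilanci (2023) prove hardness of approximation in general and give algorithms under conditions relating labels to features. We know of no earlier multiplicative bound that is uniform in the sample, the labels, and the regularization strength.

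**Small Weights**: The bound on integer weights of threshold gates that we use goes back to Muroga et al. (1961). Siu & Bruck (1991) use Fourier norms, and Goldmann et al. (1992) and Goldmann & Karpinski (1998) use reduction modulo primes, to simulate large-weight gates with small weights at greater depth. Aliasing is the analytic form of this modular reduction. Vardi & Shamir (2020) and Güntürk & Li (2021) give approximations by deeper networks with bounded or quantized weights. Our representations are exact, keep the depth, and control the weight-decay norm.

**Fourier Representations**: Passing between waves and neurons originates with Barron (1993); Wu (2023) compares the resulting norms on continuous domains. Norms generated by waves on the Boolean cube also appear in recent work on learning compositions of halfspaces (arXiv:2612.42369). Ardeshir et al. (2023) show that averaging over random directions reduces the cost of parity from order $d^{3/2}$ to order $d$. Lemma 3.6 builds on that idea and treats every frequency on every grid.

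## 2 Convex Reformulations on Quantized Data

Fix integers $B,d\ge1$ and let
$$Q=\{-1,\,-1+1/B,\,\dots,\,1\}^d,\qquad N=|Q|=(2B+1)^d .$$
For $z\in Q$ we write $x=(z,1)\in\mathbb R^{d+1}$, so each neuron has a regularized bias. A matrix $X\in\mathbb R^{n\times(d+1)}$ is *quantized* if all its rows have this form. Binary features correspond to $B=1$ and 8-bit features to $B=128$. Throughout, $c$ and $C$ are positive absolute constants that may change between lines.

Let $\mathcal L$ be a non-negative convex loss and $\lambda>0$. The training problem is
$$p^*=\min_{W_1,w_2}\ \mathcal L\Big(\sum_{j=1}^m(XW_{1j})_+w_{2j},\,y\Big)+\frac\lambda2\sum_{j=1}^m\big(\|W_{1j}\|_2^2+w_{2j}^2\big),\qquad m\ge n+1 .$$
Let $\mathcal D_X=\{\mathrm{diag}(\mathbb 1(Xg\ge0)):g\in\mathbb R^{d+1}\}$ and $\mathcal K_i=\{w:(2D_i-I)Xw\ge0\}$. For $\tilde{\mathcal D}\subseteq\mathcal D_X$, the C-ReLU problem is
$$\min_{v_i,w_i\in\mathcal K_i}\ \mathcal L\Big(\sum_{D_i\in\tilde{\mathcal D}}D_iX(v_i-w_i),\,y\Big)+\lambda\sum_{D_i\in\tilde{\mathcal D}}\big(\|v_i\|_2+\|w_i\|_2\big).$$
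Its value is at least $p^*$, and equals $p^*$ when $\tilde{\mathcal D}=\mathcal D_X$ (Pilanci & Ergen, 2020). The gated relaxation, C-GReLU, is
$$p_G^*=\min_u\ \mathcal L\Big(\sum_{D_i\in\mathcal D_X}D_iXu_i,\,y\Big)+\lambda\sum_{D_i\in\mathcal D_X}\|u_i\|_2 .$$

The *norm* of a ReLU network $\sum_j a_j(w_j\cdot x)_+$ is $\sum_j|a_j|\|w_j\|_2$, and that of a gated network is $\sum_i\|u_i\|_2$. For $f\in\mathbb R^n$, let $\|f\|_{\rm ReLU}$ and $\|f\|_{\rm gate}$ be the least norms of networks with predictions $f$. Then
$$p^*=\min_f\ \mathcal L(f,y)+\lambda\|f\|_{\rm ReLU},\qquad p_G^*=\min_f\ \mathcal L(f,y)+\lambda\|f\|_{\rm gate}. \tag{1}$$
Every ReLU neuron is a gated neuron, so $p_G^*\le p^*$. We write $\Gamma(B,d)$ for the supremum of $p^*/p_G^*$ over all problems with quantized data and $p_G^*>0$.

For the squared loss $\frac12\|f-y\|_2^2$, the values in (1) divided by $\lambda$ are Moreau envelopes of the two norms. Hence
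$$p^*/\lambda\to\|y\|_{\rm ReLU},\qquad p_G^*/\lambda\to\|y\|_{\rm gate}\qquad(\lambda\to0). \tag{2}$$
The same holds for the sub-sampled problem, with limit $+\infty$ if it cannot interpolate $y$.

## 3 Regularized Equivalence of ReLU and Gated ReLU

This section bounds $\Gamma(B,d)$ from both sides. Proofs are in Appendix A, except for that of Theorem 3.3, which is in Appendix C.

A *cone decomposition* of a gated solution writes $u_i=v_i-w_i$ with $v_i,w_i\in\mathcal K_i$. We first observe that this cannot give a polynomial bound, even for ternary features.

**Proposition 3.1.** *For all $B,d$ there is a quantized squared-loss problem for which C-GReLU has a unique solution, and every cone decomposition of that solution has objective at least $B(B+1)^{d-1}p_G^*$.*

The two model classes are nevertheless close.

**Theorem 3.2.** *There is $\Gamma_0\le CB^2d^{5/2}\log(2Bd)$ such that every gated neuron $\mathbb 1(g\cdot x\ge0)\,u\cdot x$ agrees on all of $Q$ with a ReLU network of norm at most $\Gamma_0\|u\|_2$. Consequently, every problem with quantized data satisfies*
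$$p_G^*\le p^*\le\Gamma_0\,p_G^* .$$

Neither $n$ nor a condition number appears. The agreement on $Q$ also covers unseen test inputs. The next result shows that the exponents $2$ and $5/2$ are correct.

**Theorem 3.3.** *For all $B,d\ge1$, we have $\Gamma(B,d)\ge cB^{2d/(d+1)}d^{5/2}$. In particular, if $d\ge\log B$, then*
$$cB^2d^{5/2}\le\Gamma(B,d)\le CB^2d^{5/2}\log(2Bd).$$

### 3.1 Converting Gates by Aliasing

We prove Theorem 3.2 by passing through the *waves* $z\mapsto e^{i\theta\cdot z}$, where $\theta\in\mathbb R^d$.

**Definition 3.4.** A function $f:Q\to\mathbb C$ is a *mixture of waves of mass $M$* if $f(z)=M\,\mathbb E[\gamma e^{i\theta\cdot z}]$ on $Q$ for some random pair $(\gamma,\theta)$ with $\gamma\in\mathbb C$ and $|\gamma|\le1$. It is a *mixture of neurons of mass $M$* if instead $f(z)=M\,\mathbb E[\gamma(w\cdot x)_+]$ with $\|w\|_2=1$.

The mass does not charge for high frequencies. This makes gates inexpensive.

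**Lemma 3.5.** *Every gate $\mathbb 1(g\cdot x\ge0)$ is a mixture of waves of mass $Cd\log(2Bd)$.*

On $Q$, a wave is unchanged when a vector in $2\pi B\mathbb Z^d$ is added to its frequency. Choosing that vector at random bounds the cost of all waves at once.

**Lemma 3.6.** *Every wave is a mixture of neurons of mass $A:=180B^2d$.*

Both mixtures are explicit, so we can sample from them. Algorithm 1 does this and then removes the sampling error by solving one linear system.

> **Algorithm 1** Converting a Gated Network by Aliasing
>
> **Input:** quantized $X$ with distinct rows, a gated network $f$, a sample count $k$.
>
> 1. Write $f$, and the indicator $f_i$ of each training input, as mixtures of neurons.
> 2. Average the real parts of $k$ draws from each mixture to obtain networks $\hat f,\hat f_1,\dots,\hat f_n$.
> 3. Solve $\sum_i\alpha_i\hat f_i=f-\hat f$ on the training set.
>
> **Return:** $\hat f+\sum_i\alpha_i\hat f_i$.

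**Theorem 3.7.** *Let $k=\lceil8n^2A^2(d+1)\log(2n(n+1)/\delta)\rceil$. With probability at least $1-\delta$, Algorithm 1 returns a ReLU network with exactly the training predictions of $f$ and at most $2\Gamma_0$ times its norm. In the real-number model, the expected running time is polynomial in $n$, $d$, $B$, $\log(1/\delta)$, and the width of $f$.*

## 4 Small Convex Programs for Global Optimization

We now turn to the number of patterns. Quantization alone does not make $\mathcal D_X$ small. Any pattern on the slice $z_d=0$ can be realized by generic weights, and varying the weight of $z_d$ then gives more than $(2B+1)^{d-1}$ patterns on the slice $z_d=1$. By induction, the full grid has at least $N^{(d-1)/2}$ patterns.

Simply rounding the weights of an optimal network is also insufficient. It perturbs the predictions, and the added loss dominates $p^*$ when $\lambda$ is small. We need to round while keeping the predictions fixed.

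### 4.1 Exact Rounding

**Definition 4.1.** A finite subset $\mathcal W$ of the unit ball of $\mathbb R^{d+1}$ is *$\epsilon$-complete* if, for every unit vector $w'$, there are coefficients with $\|a\|_1\le1+\epsilon$ such that
$$(w'\cdot x)_+=\sum_{w\in\mathcal W}a_w(w\cdot x)_+\qquad\text{for all }z\in Q .$$

**Theorem 4.2.** *Let $0<\epsilon\le1$.*

1. *There is an explicit $\epsilon$-complete set of size at most $(CB^2d/\epsilon)^d$. Up to one common scale factor, its elements have integer entries of magnitude $O(B^2d^{3/2}/\epsilon)$.*
2. *Every finite $\eta$-net of the unit sphere with $\eta\le\epsilon/(4A\sqrt{d+1})$ is $\epsilon$-complete.*

See Appendix B for the proof. The idea is that unbiased rounding leaves an error which, by Lemma 3.6, is itself a network of small norm. We round that network in turn and sum a geometric series.

The identity in Definition 4.1 concerns one neuron at a time. It therefore also applies to vector outputs and to the first layer of a deeper network. For the two-layer problem it has the following consequence.

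**Corollary 4.3.** *If $\mathcal W$ is $\epsilon$-complete, then every problem with quantized data satisfies*
$$p^*\ \le\ \min_a\ \mathcal L\Big(\sum_{w\in\mathcal W}a_w(Xw)_+,\,y\Big)+\lambda\|a\|_1\ \le\ (1+\epsilon)\,p^* . \tag{3}$$
*In particular:*

1. *For squared loss and rational inputs, a network with objective at most $(1+\epsilon)p^*$ can be computed deterministically in time polynomial in $(CB^2d/\epsilon)^d$ and the input length.*
2. *Let $M=(CB^2d^{3/2}/\epsilon)^d$, and draw at least $M\log(M/\delta)$ standard Gaussian gates. With probability at least $1-\delta$, C-ReLU with the resulting patterns has value at most $(1+\epsilon)p^*$, simultaneously for all quantized $X$ and all $y$, $\mathcal L$, and $\lambda$.*

For fixed $d$ and $\epsilon$, the Lasso (3) has $O(N^2)$ variables, and $O(N^2\log(N/\delta))$ Gaussian gates suffice. The exponent of $N$ is independent of the dimension. For a general sample, the size of (3) is below the usual bound on $|\mathcal D_X|$ once $n\ge CB^2d^2/\epsilon$.

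### 4.2 How Many Patterns Are Necessary

A sub-sampled C-ReLU problem optimizes over whole cones, so it might need far fewer patterns than (3) has neurons. It does not.

**Theorem 4.4.** *There is an absolute constant $B_0$ with the following property. Let $B\ge B_0$ and $d\ge3$, and let $X$ have one row for each point of $Q$. If C-ReLU with patterns $\tilde{\mathcal D}$ and squared loss has value at most $2p^*$ for all $y$ and $\lambda$, then*
$$|\tilde{\mathcal D}|\ge(cB^2d)^{d-2}.$$

The proof is in Appendix C. Thus the base $B^2d$ in Theorem 4.2 is optimal up to a constant, and no exponent of $N$ below $2$ works in every dimension.

## 5 Conclusion

On quantized data, regularized ReLU and gated ReLU networks are equivalent up to a polynomial factor, which we have determined up to a logarithm for $d\ge\log B$. The exponential loss in cone decomposition comes from keeping each neuron inside its own cone. The same aliasing argument shows that about $(B^2d)^d$ fixed patterns are necessary and sufficient for near-optimal training.

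Our bounds on $\Gamma$ differ by a factor $B^{2/(d+1)}\log(2Bd)$, and they rely on equally spaced levels and a bias term. The convex programs remain exponential in $d$. By Theorem 4.4, substantially smaller ones must choose their patterns using the labels.

## A Regularized Equivalence: Proofs

**Proof of Proposition 3.1.** Take the inputs $z^{(0)}=0$ and $z^{(j)}=-e_j/B+\sum_{l<j}e_l$ for $j\in[d]$. Let $y=(1,0,\dots,0)$ and $\lambda=1/2$.

If a gated network predicts $t$ at $z^{(0)}$, its norm is at least $|t|$. Its objective is therefore at least $\frac12(1-t)^2+\frac12|t|\ge\frac38$. Equality requires that $t=\frac12$, that all other predictions vanish, and that every non-zero $u_i$ be a positive multiple of $e_{d+1}$ with its gate open at $z^{(0)}$. Only the pattern $\mathrm{diag}(1,0,\dots,0)$ can then be used. The gate with entries $g_j=B(B+1)^{j-1}$ and zero bias realizes this pattern. Hence $p_G^*=3/8$, and the unique solution is the single neuron $u=e_{d+1}/2$.

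Suppose $u=v-w$ with $v$ and $w$ in the cone. The constraint on $w$ at $z^{(0)}$ gives $w_{d+1}\ge0$. The constraint on $v$ at $z^{(j)}$ then gives $w_j\ge B(\frac12+\sum_{l<j}w_l)$. By induction, $v_d=w_d\ge\frac B2(B+1)^{d-1}$. The penalty alone is at least $\frac B2(B+1)^{d-1}$. ∎

The data matrix here is invertible. The factor $2$ stated for full row-rank data in Proposition 3.4 of Mishkin et al. (2022) therefore needs a further assumption. We do not use that result.

### A.1 Operations on Mixtures

Masses add under sums and integrals: select a term with probability proportional to its mass. For mixtures of waves, masses multiply under products, by taking independent draws. Taking the real part preserves the mass. On $[-1,1]$,
$$s=\frac8{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi s}2 ,$$
and the absolute values of the coefficients sum to one. Hence
$$u\cdot x\ \text{ is a mixture of waves of mass }\|u\|_1 . \tag{4}$$

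If a real function $f$ is a mixture of neurons of mass $M$, then $f/M$ lies in the convex hull of the compact set $\{\pm(w\cdot x)_+:\|w\|_2=1\}\subset\mathbb R^Q$. By Carathéodory's theorem, $f$ is a finite ReLU network of norm at most $M$.

**Lemma A.1.** *Let $\Delta\in\mathbb R^{d+1}$ be a bounded random vector with mean zero. Set $V=\mathbb E\|\Delta\|_2^2$ if its coordinates are independent, and $V=\mathbb E\|\Delta\|_1^2$ otherwise. Then $1-\mathbb Ee^{i\Delta\cdot x}$ is a mixture of waves of mass $V/2$.*

*Proof.* Taylor's formula and $\mathbb E\Delta=0$ give
$$1-\mathbb Ee^{i\Delta\cdot x}=\mathbb E\int_0^1(1-t)\,(\Delta\cdot x)^2e^{it\Delta\cdot x}\,dt .$$
By (4), this has mass $\frac12\mathbb E\|\Delta\|_1^2$. For independent coordinates, write
$$1-\mathbb Ee^{i\Delta\cdot x}=\sum_j\big(1-\mathbb Ee^{i\Delta_jx_j}\big)\prod_{l<j}\mathbb Ee^{i\Delta_lx_l}.$$
By the first case, the $j$th term has mass $\frac12\mathbb E\Delta_j^2$. ∎

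### A.2 From Gates to Waves to Neurons

**Proof of Lemma 3.5.** Consider the inequalities $a\cdot(Bz,1)\ge0$ for inputs where the gate is open, and $a\cdot(Bz,1)\le-1$ where it is closed. They are feasible by rescaling $g$. Thus they have a basic solution, whose non-zero entries solve a non-singular square subsystem.

Multiply this solution by the absolute value of the determinant. By Cramer's rule, we obtain a feasible integer vector $a$ with entries at most $((d+1)B)^{d+1}$ in magnitude. So $t(z)=a\cdot(Bz,1)$ is an integer with $|t(z)|\le H:=((d+1)B)^{d+2}$, and
$$\mathbb 1(g\cdot x\ge0)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\sum_{j=0}^He^{-ij\omega}\Big)e^{i\omega t(z)}\,d\omega .$$
The sum has modulus at most $\min\{H+1,\pi/|\omega|\}$. The mass is therefore at most $1+\log(H+1)\le Cd\log(2Bd)$. ∎

**Proof of Lemma 3.6.** Fix $\theta$ and put $S=\pi B\sqrt d$. Choose $\xi_1,\dots,\xi_d$ independently, where $\xi_j$ has mean zero and is supported on the two points of $\theta_j+2\pi B\mathbb Z$ that bracket $0$. Then
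$$e^{i\xi\cdot z}=e^{i\theta\cdot z}\ \text{ on }Q,\qquad\|\xi\|_2\le2S,\qquad\mathbb E\|\xi\|_2^2\le S^2 .$$

Let $\psi(t)=\exp(it-t^2/(2S^2))$. Integrating by parts,
$$\psi(\xi\cdot z)=\int_{\mathbb R}\psi''(t)\,(\xi\cdot z-t)_+\,dt .$$
The weight vector $(\xi,-t)$ has norm at most $2S+|t|$. Since $S\ge\pi$, we have $|\psi''(Ss)|\le(1+(1+s^2)/\pi^2)e^{-s^2/2}$. Therefore $\mathbb E\psi(\xi\cdot z)$ is a mixture of neurons of mass
$$S^2\int_{\mathbb R}\Big(1+\frac{1+s^2}{\pi^2}\Big)(2+|s|)\,e^{-s^2/2}\,ds\le9S^2\le A/2 .$$

If $\tau$ is standard normal, then $\psi(\xi\cdot z)=e^{i\theta\cdot z}\,\mathbb E_\tau e^{i\tau\xi\cdot z/S}$ on $Q$. Hence
$$e^{i\theta\cdot z}=\mathbb E\psi(\xi\cdot z)+e^{i\theta\cdot z}\,\mathbb E_\tau\big[1-\mathbb E_\xi e^{i\tau\xi\cdot z/S}\big]. \tag{5}$$
Apply Lemma A.1 conditionally on $\tau$. The last term of (5) is a mixture of waves of mass $\mathbb E\tau^2\,\mathbb E\|\xi\|_2^2/(2S^2)\le1/2$. Now apply (5) to those waves and repeat. After $j$ rounds the remainder is at most $2^{-j}$ in modulus. The neurons have total mass at most $\frac A2\sum_{j\ge0}2^{-j}=A$. ∎

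**Proof of Theorem 3.2.** By Lemma 3.5 and (4), the gated neuron is a mixture of waves of mass $Cd\log(2Bd)\sqrt{d+1}\,\|u\|_2$. By Lemma 3.6, it is a mixture of neurons of mass $\Gamma_0\|u\|_2$, where
$$\Gamma_0=CAd\sqrt{d+1}\,\log(2Bd).$$
Summing over neurons gives $\|f\|_{\rm ReLU}\le\Gamma_0\|f\|_{\rm gate}$. The bound on $p^*$ follows from (1) and $\mathcal L\ge0$. ∎

**Proof of Theorem 3.7.** Scale $f$ so that the given network has norm one. Then $f$ is a mixture of neurons of mass $\Gamma_0$. The indicator of $z'\in Q$ equals $\mathbb Ee^{i\theta\cdot(z-z')}$ with $\theta$ uniform on $[-\pi B,\pi B]^d$. So each $f_i$ is a mixture of neurons of mass $A$.

A unit neuron is bounded by $\sqrt{d+1}$ on $Q$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every sample average is within $1/(2nA)$ times its mass of its mean, at every training input. Viewed as vectors in $\mathbb R^n$,
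$$\|f-\hat f\|_1\le\Gamma_0/(2A),\qquad\|f_i-\hat f_i\|_1\le1/2 .$$
The matrix with columns $\hat f_i$ is thus within $1/2$ of the identity in the $\ell_1$ operator norm. Step 3 has a unique solution, with $\|\alpha\|_1\le\Gamma_0/A$. The output has norm at most $\Gamma_0+A\|\alpha\|_1\le2\Gamma_0$.

For the running time, note that the identities are needed only on the training set. In Lemma 3.5 we may impose just those $n$ inequalities and find a basic solution by linear programming. To draw a neuron from a wave, choose one of the two terms of (5) with equal probability. The first yields a neuron and the second a new wave, so two rounds are needed in expectation. Each round makes $O(d)$ draws from explicit one-dimensional distributions, with the stated upper bounds used as unnormalized densities. ∎

## B Small Convex Programs: Proofs

**Lemma B.1.** *Let $\Delta$ and $V$ be as in Lemma A.1, and let $w\in\mathbb R^{d+1}$. On $Q$, the function $(w\cdot x)_+-\mathbb E((w+\Delta)\cdot x)_+$ is a ReLU network of norm at most $A\sqrt V$.*

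*Proof.* We use the identity
$$s_+=\frac s2+\frac1\pi\int_0^\infty\frac{1-\cos\tau s}{\tau^2}\,d\tau . \tag{6}$$
The linear terms cancel because $\mathbb E\Delta=0$. The function therefore equals
$$-\frac1\pi\int_0^\infty\mathrm{Re}\Big[e^{i\tau w\cdot x}\big(1-\mathbb Ee^{i\tau\Delta\cdot x}\big)\Big]\frac{d\tau}{\tau^2}.$$
By Lemma A.1, the bracket is a mixture of waves of mass $\min\{2,\tau^2V/2\}$. Integrating gives mass $2\sqrt V/\pi$. Now apply Lemma 3.6. ∎

**Proof of Theorem 4.2.** Suppose every unit neuron equals a combination of neurons from $\mathcal W$ with coefficient $\ell_1$ norm at most $\alpha$, plus a network of norm at most $\beta<1$. Apply this to each neuron of the remainder, and repeat. The remainders tend to zero and the coefficients converge absolutely. We obtain an exact representation with $\|a\|_1\le\alpha/(1-\beta)$.

*Part 1.* Put $\eta=\epsilon/(4A)$ and $h=1/\lceil\sqrt{d+1}/\eta\rceil$. Define
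$$\mathcal W=\big\{w/(1+\eta):\ w\in h\mathbb Z^{d+1},\ 1-\eta\le\|w\|_2\le1+\eta\big\}.$$
Round the coordinates of a unit vector to adjacent multiples of $h$, independently and without bias. The error satisfies $\|\Delta\|_2\le\eta$. Lemma B.1 gives the hypothesis above with $\alpha=1+\eta$ and $\beta=\epsilon/4$, and $\alpha/(1-\beta)\le1+\epsilon$.

The cubes of side $h$ centered at the lattice points used lie in the shell $1-2\eta\le\|w\|_2\le1+2\eta$. This shell has volume at most $\eta\,(C/\sqrt{d+1})^{d+1}$. Dividing by $h^{d+1}$ gives $|\mathcal W|\le(C/\eta)^d$. The integer vectors $w/h$ have entries at most $2/h=O(B^2d^{3/2}/\epsilon)$ in magnitude.

*Part 2.* Every unit vector has inner product at least $\rho=1-\eta^2/2$ with some point of the net. So the convex hull of $\mathcal W$ contains the ball of radius $\rho$. Given a unit vector $w$, choose a random $\tilde w\in\mathcal W$ with mean $\rho w$. For $\Delta=\tilde w-\rho w$,
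$$V\le(d+1)\,\mathbb E\|\Delta\|_2^2=(d+1)(1-\rho^2)\le(d+1)\eta^2 .$$
Apply Lemma B.1 at $\rho w$ and divide by $\rho$. This gives $\alpha=1/\rho$ and $\beta=\epsilon/(4\rho)$, so $\alpha/(1-\beta)\le1/(1-\epsilon/2)\le1+\epsilon$. ∎

**Proof of Corollary 4.3.** A coefficient vector $a$ defines a network of norm at most $\|a\|_1$, which proves the first inequality in (3). For the second, expand each neuron of an optimal network using Definition 4.1. The loss is unchanged and the penalty grows by a factor of at most $1+\epsilon$.

With squared loss and the set from Part 1, (3) is a rational convex quadratic program. Such programs are solvable exactly in polynomial time (Kozlov et al., 1979).

For Gaussian gates, take $\eta=\epsilon/(4A\sqrt{d+1})$ and cover the sphere by at most $(C/\eta)^d\le M$ congruent caps of radius $\eta/2$. Each cap has measure at least $1/M$. The probability that some cap contains no normalized gate is at most $Me^{-\log(M/\delta)}=\delta$. Otherwise the normalized gates form an $\eta$-net, which is $\epsilon$-complete. Each gate lies in the cone of its own pattern, so the value of C-ReLU is at most that of the Lasso in (3). ∎

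## C Lower Bounds: Proofs

Let $X$ be the full grid. For $v\in\mathbb R^Q$, define
$$h_v(w)=\sum_{z\in Q}v(z)(w\cdot x)_+,\qquad\|v\|_*=\max_{\|w\|_2=1}|h_v(w)| .$$
Then $|\langle v,f\rangle|\le\|v\|_*\|f\|_{\rm ReLU}$. We construct $v$ from a band of high frequencies along one direction $g$, chosen so that no single neuron can correlate with many of their aliases.

Write $|\xi|_{\mathbb T}=\mathrm{dist}(\xi,2\pi B\mathbb Z^d)$. This quantity is symmetric, subadditive, and at most $\|\xi\|_2$. Set
$$R=\sqrt d\,B^{d/(d+1)}/100 .$$
In Section C.1 we assume that $R$ exceeds a large absolute constant, and that $B=1$ or $B\ge32$.

### C.1 Test Vectors

**Lemma C.1.** *There is a product distribution $\mu$ on $Q\cap[0,1]^d$, symmetric about its mean $\bar z$, with $\bar z_j\ge1/4$ for all $j$ and*
$$\big|\mathbb E_\mu e^{i\xi\cdot z}\big|\le\Phi(|\xi|_{\mathbb T}),\qquad\Phi(s):=(1+c_0s^2)^{-8}e^{-c_0s^2/B^2}.$$
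*Here $c_0\in(0,1)$ is absolute. If $B\ge32$, then $\bar z\in Q$.*

*Proof.* We first find a one-dimensional law whose characteristic function has modulus at most $(1+ct^2)^{-16}$ for $|t|\le\pi B$. For $B=1$, the uniform law on $\{0,1\}$ works, because $|\cos(t/2)|\le e^{-t^2/8}$.

For $B\ge32$, let $k=\lfloor B/32\rfloor+1$ and let $J,J'$ be independent and uniform on $\{0,\dots,k-1\}$. Let $\varphi$ be the characteristic function of $J/B$, and put $r=kt/(2\pi B)$.

- If $|r|\le1$, write $1-|\varphi(t)|^2=\mathbb E[1-\cos(t(J-J')/B)]$. Keeping only the terms with $|J-J'|\le k/2$ shows that this is at least $cr^2$.
- If $|r|\ge1$, then $|\varphi(t)|\le1/(k|\sin(t/2B)|)\le1/(2|r|)$.

In both cases $|\varphi(t)|^2\le(1+ct^2)^{-1}$. The sum of 32 independent copies of $J/B$ has the required decay and lies in $[0,1]$. Its mean is $16(k-1)/B\ge1/4$.

Let $\mu$ be the product law. Reduce $\xi$ so that all $|\xi_j|\le\pi B$, and put $s=\|\xi\|_2$. The product $\prod_j(1+c\xi_j^2)$ is at least $1+cs^2$, and also at least $e^{c's^2/B^2}$. Use each bound for eight of the sixteen powers. ∎

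Set
$$\kappa=\frac{c_0e^{-2}}{32\cdot10^4},\qquad\Omega=4R^2e^{\kappa d},\qquad\zeta=\Phi(R/4).$$
We claim that $e^{\kappa d}e^{-c_0R^2/(32B^2)}\le B$. This is clear if $d\le\log B$. Otherwise $R^2/B^2\ge e^{-2}d/10^4$, and the left side is at most one. Since $dB\le10^4R^2$, it follows that
$$\Omega d\sqrt\zeta\le CdBR^{-6}\le CR^{-2}. \tag{7}$$

Call a unit vector $g\in\mathbb R^d$ *good* if
$$|\omega g|_{\mathbb T}\ge\min\{|\omega|,R\}\qquad\text{for all }|\omega|\le6\Omega .$$

**Lemma C.2.** *If $g_0$ is uniform on $[\frac1{2\sqrt d},\frac1{\sqrt d}]^d$, then $g_0/\|g_0\|_2$ is good with probability at least $1/2$.*

*Proof.* For $|\omega|\le\pi B\sqrt d$ we have $|\omega g_0|_{\mathbb T}=\|\omega g_0\|_2$. Since $\frac12\le\|g_0\|_2\le1$, it suffices to show $|\omega g_0|_{\mathbb T}\ge R$ for all $\omega\in[\pi B\sqrt d,12\Omega]$. This follows if $|\omega g_0|_{\mathbb T}\ge2R$ on an $R$-net of that interval, which needs at most $49Re^d$ points.

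For each such $\omega$, the coordinates of $\omega g_0$ are independent and uniform on intervals of length at least $\pi B/2$. Modulo $2\pi B$, their densities are at most $1/B$. A ball of radius $2R$ has volume at most $(9R/\sqrt d)^d$. The failure probability is therefore at most
$$49Re^d\Big(\frac{9R}{B\sqrt d}\Big)^d=0.49\sqrt d\,\Big(\frac{9e}{100}\Big)^d\le\frac12 .\qquad∎$$

Fix a good $g$ and a frequency band satisfying
$$4R\le\Omega_0\le4R^2,\qquad\Omega_0\le\Omega_1\le\Omega .$$
For a unit vector $\nu\in\mathbb R^d$, define
$$q(\tau,\omega)=|\tau\nu+\omega g|_{\mathbb T},\qquad F(\tau)=\min_{|\omega|\le3\Omega}q(\tau,\omega),\qquad\ell_\nu(T)=\min\Big\{\frac R4,\ \max_{0\le\tau\le T}F(\tau)\Big\}.$$
The function $F$ is continuous and $F(0)=0$. The near-collisions between frequencies along $\nu$ and aliases of the band form the set
$$E(r,T)=\{(\tau,\omega):\ 0\le\tau\le T,\ \ \Omega_0\le|\omega|\le\Omega_1,\ \ q(\tau,\omega)\le r\}.$$

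**Lemma C.3.** *Let $0<r\le R/4$.*

1. *Each section of $E(r,T)$ at fixed $\tau$ has length at most $2r$.*
2. *If $E(r,T)$ is non-empty, then $T\ge3R/4$. If also $T\le\Omega_0/4$, then $\ell_\nu(T)=R/4$.*
3. *If $T\le R^2$, then $E(r,T)$ has area at most $4rT\min\{1,3r/\ell_\nu(T)\}$.*

*Proof.* Two points $\omega,\omega'$ of one section satisfy $|(\omega-\omega')g|_{\mathbb T}\le2r<R$. Goodness gives $|\omega-\omega'|\le2r$, which proves Part 1.

We next show that
$$F\le R/4\text{ on }[0,\tau],\quad q(\tau,\omega)\le R/4,\quad|\omega|\le3\Omega\qquad\Longrightarrow\qquad|\omega|<3\tau+R . \tag{8}$$
Divide $[0,\tau]$ into at most $4\tau/R+1$ steps of length at most $R/4$. At each node choose a frequency in $[-3\Omega,3\Omega]$ with $q\le R/4$, starting with $0$ and ending with $\omega$. Consecutive choices $\omega',\omega''$ satisfy $|(\omega'-\omega'')g|_{\mathbb T}\le3R/4$. By goodness they differ by at most $3R/4$. Summing proves (8).

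For Part 2, a point of $E(r,T)$ satisfies $R/4\ge q(\tau,\omega)\ge R-\tau$, so $T\ge3R/4$. If $T\le\Omega_0/4$ and $\ell_\nu(T)<R/4$, then (8) gives $|\omega|<\Omega_0$, a contradiction.

For Part 3, let $P\subseteq[0,T]$ be the projection of $E(r,T)$ onto the $\tau$-axis, and let $J=\lfloor\ell_\nu(T)/(3r)\rfloor$. For $0\le j\le J$, let $\tau_j\le T$ be the first time at which $F=3rj$, and let $\omega_j$ attain that minimum. By (8), $|\omega_j|\le4R^2\le\Omega$.

We claim that the translates $P+\tau_j$ are disjoint. Otherwise $\tau_i=\tau_j+\tau-\tau'$ for some $i>j$ and some $(\tau,\omega),(\tau',\omega')\in E(r,T)$. Since $|\omega_j+\omega-\omega'|\le3\Omega$,
$$3ri=F(\tau_i)\le q(\tau_i,\omega_j+\omega-\omega')\le3rj+2r ,$$
which is impossible. All translates lie in $[0,2T]$, so $P$ has length at most $2T/(J+1)$. Multiplying by the bound in Part 1 finishes the proof. ∎

**Lemma C.4.** *Let $\mu$ be the distribution of Lemma C.1, or a translate of it supported on $Q$. For any $t,\alpha\in\mathbb R$, set*
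$$v(z)=\mu(z)\int_{\Omega_0}^{\Omega_1}\cos\big(\omega(g\cdot z-t)+\alpha\big)\,d\omega .$$
*If $w=(a\nu,b)$ is a unit vector with $a\ge0$ and $\|\nu\|_2=1$, then for an absolute constant $C_1$,*
$$|h_v(w)|\le C_1\Big(\frac1{R^2}+\frac a{\Omega_0\,(1+\ell_\nu(\Omega_0/4))}\Big).$$

*Proof.* For $\tau\ge0$, Lemma C.1 gives
$$\Big|\sum_zv(z)e^{i\tau\nu\cdot z}\Big|\le\Omega\zeta+U(\tau),\qquad U(\tau):=\int_{\Omega_0\le|\omega|\le\Omega_1}\frac{\mathbb 1(q(\tau,\omega)\le R/4)}{(1+c_0q(\tau,\omega)^2)^8}\,d\omega .$$
Apply Lemma C.3 at the levels $r=1,2,4,\dots$ and $r=R/4$, and sum over the levels. We find that $U\le C$ everywhere, that $U=0$ on $[0,3R/4)$, and that
$$\int_{T/2}^T\frac{U(\tau)}{\tau^2}\,d\tau\le\frac C{T(1+\ell_\nu(T))}\qquad(T\le R^2).$$

Now sum over $T=2^{-j}R^2$. By Part 2 of Lemma C.3, an integral with $T\le\Omega_0/4$ vanishes unless $T\ge3R/4$ and $\ell_\nu(T)=R/4$. These terms contribute at most $C/R^2$. The other terms have $\ell_\nu(T)\ge\ell_\nu(\Omega_0/4)$. The range $\tau>R^2$ contributes at most $C/R^2$. Hence
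$$\int_0^\infty\frac{U(\tau)}{\tau^2}\,d\tau\le\frac C{R^2}+\frac C{\Omega_0(1+\ell_\nu(\Omega_0/4))}. \tag{9}$$

Put $\tau_*=\sqrt\zeta\le1$. By (6),
$$s_+=\frac{\sin\tau_*s}{2\tau_*}+\frac1\pi\int_{\tau_*}^\infty\frac{1-\cos\tau s}{\tau^2}\,d\tau+O(\tau_*s^2).$$
Substitute $s=w\cdot x$ and sum against $v$. Using $s^2\le d+1$, $\|v\|_1\le\Omega$, and $U(0)=U(a\tau_*)=0$, we get
$$|h_v(w)|\le C\Omega\Big(\frac\zeta{\tau_*}+d\tau_*\Big)+a\int_0^\infty\frac{U(\tau)}{\tau^2}\,d\tau .$$
The result follows from (7) and (9). ∎

### C.2 The Gap Between the Model Classes

**Proof of Theorem 3.3.** Since $\{-1,0,1\}^d\subseteq Q$, the cases $1<B<32$ follow from $B=1$. If $R$ is bounded by a constant, then so are $B$ and $d$, and $\Gamma\ge1$ suffices. We may therefore use Section C.1.

Fix a good $g$. Take $\Omega_0=4R^2$, $\Omega_1=\Omega$, and $\alpha=-\pi/2$, with $\mu$ untranslated. Call the resulting test vector $v_t$. Lemma C.4 gives $\|v_t\|_*\le C/R^2$ for every $t$. Define
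$$f_t(z)=\mathbb 1(g\cdot z\ge t)\,\frac{z_1+\dots+z_d}{\sqrt d},$$
so that $\|f_t\|_{\rm gate}\le1$.

Let $\chi$ be the standard normal density, draw $t\sim\mathcal N(g\cdot\bar z,1)$, and write $s=g\cdot(z-\bar z)$. Two integrations by parts give, uniformly in $s$,
$$\int_0^\infty\sin(\omega r)\,\chi(s-r)\,dr=\frac{\chi(s)}\omega+O(\omega^{-2}).$$
Integrate over $\omega$ and use $\log(\Omega_1/\Omega_0)=\kappa d$. This yields
$$\mathbb E_t\langle v_t,f_t\rangle=\kappa d\ \mathbb E_\mu\Big[\frac{z_1+\dots+z_d}{\sqrt d}\,\chi(s)\Big]+O\Big(\frac{\sqrt d}{R^2}\Big).$$

Because $\mu$ is symmetric about $\bar z$ and $\chi$ is even, we may replace each $z_j$ in the fraction by $\bar z_j\ge1/4$. Also $\mathbb E_\mu s^2\le1/4$, so Jensen's inequality gives $\mathbb E_\mu\chi(s)\ge\chi(1/2)$. For large $R$, some $t$ therefore has $\langle v_t,f_t\rangle\ge cd^{3/2}$. It follows that
$$\|f_t\|_{\rm ReLU}\ge cR^2d^{3/2}=c'B^{2d/(d+1)}d^{5/2}.$$
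Take $y=f_t$ and apply (2). ∎

### C.3 The Number of Patterns

**Proof of Theorem 4.4.** By (2), every unit neuron is equal on $Q$ to a network of norm at most $2$ whose weights lie in the cones of $\tilde{\mathcal D}$. Consequently,
$$\text{for every }v,\ \text{some cone of }\tilde{\mathcal D}\text{ contains a unit }w\text{ with }|h_v(w)|\ge\|v\|_*/2 . \tag{10}$$
For each good $g$ we construct a $v$ for which $h_v$ has a narrow peak in direction $g$. We then show that one cone can reach few of these peaks.

*The peak is high.* Let $K\ge1$ be an absolute constant fixed below, and take $B_0$ large in terms of $K$. Use $\Omega_0=R^2/K$, $\Omega_1=2\Omega_0$, and $\alpha=0$, with $\mu$ translated to have mean zero. Three integrations by parts give
$$\int_0^\infty\cos(\omega r)\,r\,\chi(s-r)\,dr=-\frac{\chi(s)}{\omega^2}+O\Big(\frac{1+|s|}{\omega^3}\Big).$$
Put $s=g\cdot z$, integrate over $\omega$, and average over $\mu$. For $t\sim\mathcal N(0,1)$ we obtain $|\mathbb E_th_{v_t}(g,-t)|\ge c/\Omega_0$. On the other hand, $|h_{v_t}(g,-t)|\le\sqrt{1+t^2}\,\|v_t\|_*$. So for some $t$, the vector $v=v_t$ satisfies
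$$\|v\|_*\ge c_1/\Omega_0 ,$$
where $c_1$ is absolute and independent of $K$. Fix $K=\max\{1,8C_1/c_1\}$.

*The peak is narrow.* Put $\beta=8K/\Omega_0$. We claim that every unit vector $w=(a\nu,b)$ satisfies
$$|h_v(w)|\ge\|v\|_*/4\qquad\Longrightarrow\qquad a\ge1/K\ \text{ and }\ \mathrm{dist}(\nu,\mathbb Rg)\le\beta . \tag{11}$$
Under the hypothesis, Lemma C.4 gives $a/(1+\ell_\nu(\Omega_0/4))\ge1/K$. Thus $a\ge1/K$. Since $K\le R/4$, we also have $F\le K$ on $[0,\Omega_0/4]$.

For each integer $j$ in that interval, choose $|\omega_j|\le3\Omega$ and $m_j\in2\pi B\mathbb Z^d$ with
$$\|j\nu+\omega_jg-m_j\|_2\le K ,$$
taking both to be zero at $j=0$. Goodness gives $|\omega_{j+1}-\omega_j|\le2K+1$. Hence $\|m_{j+1}-m_j\|_2\le4K+2<2\pi B$, so every $m_j$ is zero. Taking $j=\lfloor\Omega_0/4\rfloor$ proves (11).

*A cone reaches few peaks.* Assign to $g$ a cone and a unit vector $w$ provided by (10). Let $\tilde w=(\tilde a\tilde\nu,\tilde b)$ be any unit vector in the same cone. The function $h_v$ is linear on that cone, so
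$$|h_v(w+\tilde w/5)|\ge\tfrac3{10}\|v\|_*\ge\tfrac14\|v\|_*\,\|w+\tilde w/5\|_2 .$$
Apply (11) to $w$ and to the normalization of $w+\tilde w/5$. Subtracting gives
$$\mathrm{dist}(\tilde a\tilde\nu,\mathbb Rg)\le5\big(\tfrac65\beta+\beta\big)=11\beta .$$

Now let $\tilde g$ be another good direction assigned to this cone, and let $\tilde w$ be its vector from (10). Applying (11) for $\tilde g$ gives $\tilde a\ge1/K$ and $\mathrm{dist}(\tilde\nu,\mathbb R\tilde g)\le\beta$. Therefore
$$\mathrm{dist}(\tilde g,\mathbb Rg)\le12K\beta\le C/R^2 .$$

*Counting.* All good directions thus lie within $C/R^2$ of a union of $|\tilde{\mathcal D}|$ lines through the origin. The vector $g_0$ of Lemma C.2 has norm at most one and density $(2\sqrt d)^d$. Its direction is this close to a given line with probability at most
$$(2\sqrt d)^d\cdot2\Big(\frac C{R^2\sqrt d}\Big)^{d-1}\le\Big(\frac{C'}{R^2}\Big)^{d-1}.$$
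It is good with probability at least $1/2$, so $|\tilde{\mathcal D}|\ge\frac12(R^2/C')^{d-1}$. Since $d(d-1)/(d+1)\ge d-2$ and $d\ge3$, this is at least $(cB^2d)^{d-2}$. ∎
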